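# How Sparse Is the K-Likelihood Ratio Test? Samples, Clusters and Kernels for Patient-Specific Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$-Likelihood Ratio Test ($K$-LRT) classifies a patient using the $K$ features with the largest likelihood ratios. Brisimi et al. regard it as a sparse classifier and use it to motivate Joint Clustering and Classification (JCC). We ask whether it is as simple as a sparse linear classifier. For $D$ features with $m$ levels each, and $N=Dm$, we show that the $K$-LRT family has VC-dimension $\Theta(N\log(2+\min\{K,D-K\}))$. Discarding features can thus give an unboundedly larger capacity than keeping all of them. For fixed $m$ and $K\ge2$, JCC needs $\Theta(D^{K-2})$ clusters to fit a worst-case $K$-LRT, whereas $N$ clusters suffice if the other class is clustered. The smallest feature space in which all $K$-LRTs are linear has dimension $N^{\Theta(K)}$, for $K\le D/2$ up to a small power of $N$. Finally, exact fitting is NP-complete for every fixed $K\ge2$, and learning is cryptographically hard when $K$ grows.

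## 1 Introduction

A medical prediction is easier to act on when it comes with a short list of reasons. A sparse linear classifier gives such a list by using the same few features for everyone. The $K$-LRT [1, 2] lets the list depend on the patient. It computes a likelihood ratio for each feature, multiplies the $K$ largest, and compares the product with a threshold.

Brisimi et al. [1] found that $K=4$ is competitive with linear and kernelized Support Vector Machines (SVMs) in predicting hospitalizations. They took this as evidence that hospitalized patients fall into clusters with shared discriminative features. They then designed JCC to find the clusters and fit a sparse hyperplane to each. Their guarantees cover sparse SVMs and the clustered classifier, but not $K$-LRT.

Our goal is to determine what it costs to let every patient select their own $K$ features. The two extremes suggest that it costs little, since $K=1$ gives a disjunction and $K=D$ gives naive Bayes. Both are linear classifiers. The intermediate values behave very differently.

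### 1.1 Contributions and Organization

Section 2 reviews related work and Section 3 defines the $K$-LRT family. Section 4 determines its VC-dimension up to absolute constants, for all $D$, $m$ and $K$. Section 5 compares it with two other methods of [1]. For JCC we find the exact exponent of the number of clusters needed. For kernel methods we find the exponent of the required dimension up to a constant factor. Section 6 treats training, and Section 7 concludes. The longer proofs are in the appendices.

**Notation:** A prime denotes transposition and $\|\cdot\|$ the spectral norm. We write $|\mathbf b|$ for the number of ones in a binary vector and $(z)_+$ for $\max\{z,0\}$. Logarithms are to base 2. Implied constants are absolute unless a parameter is declared fixed.

## 2 Related Work

We know of no earlier analysis of the capacity or representation complexity of $K$-LRT. Sums of the $K$ largest weights also arise as valuations in economics. Balcan et al. [4] learn the values of such functions, and Zhang and Conitzer [5] learn the purchases of a $K$-demand agent. Both observe more than a binary label. VC-dimension superlinear in the number of parameters is known for neural networks [6] and for unions of halfspaces [7]. Those constructions choose many hyperplanes separately, while a $K$-LRT has a single table of weights.

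The linearity of $2$-LRT is essentially the theorem of Chvátal and Hammer on threshold graphs [8], whose analogue fails for hypergraphs [9]. In voting theory, the number of halfspaces needed to form a given union is called the codimension. O'Dwyer and Slinko [10] showed that it can be exponential for hierarchical games, and Olsen et al. [11] used codes to bound the dual quantity. Our cluster lower bound uses the exchange argument standard in that literature.

Our kernel bound follows the method of Razborov and Sherstov [14], who combine a smooth dual witness and a pattern matrix with Forster's inequality [13]. The witness we construct adapts Sherstov's device of fixing a sum modulo an integer and recording the carry [15].

Klivans and Sherstov [16] and Tiegel [17] used quadratic features to prove that intersections of halfspaces are hard to learn. Subexponential algorithms are known for few halfspaces [18] and under a margin condition [19]. A $K$-LRT is a very restricted intersection of halfspaces, so these hardness results do not apply to it directly. We show that the quadratic idea can be carried out within this restricted family.

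## 3 The K-LRT Family

As in [1], features are quantized. An input is $\mathbf x\in\{0,\dots,m-1\}^D$, with $m\ge2$. An *item* is a pair (feature, level), so there are $N=Dm$ items and every input contains $D$ of them. Halfspaces refer to the indicator vector of these items in $\{0,1\}^N$.

A *table* assigns to item $(j,a)$ the *entry*
$$w_j(a)=\log\frac{p_j(a\mid +)}{p_j(a\mid -)},$$
where the $p_j(\cdot\mid\pm)$ are strictly positive distributions. Let $S_K(\mathbf x)$ be the sum of the $K$ largest of $w_1(x_1),\dots,w_D(x_D)$. The $K$-LRT with threshold $t$ outputs $+1$ if $S_K(\mathbf x)\ge t$, and $-1$ otherwise. We denote by $\mathcal T_K$ the family of all these classifiers.

A real vector is a possible row $w_j$ exactly when it is zero or has entries of both signs. Necessity is clear. Given both signs, continuity yields a positive distribution $p$ with $\sum_a p(a)2^{w_j(a)}=1$, and we use $p$ and $p\,2^{w_j}$ as the two distributions. All our constructions respect this condition, and our upper bounds hold for arbitrary real tables.

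In [1] the table is estimated from marginal frequencies. We study the whole family, which stands to that estimate as the family of linear classifiers stands to naive Bayes [3].

The following observation will be used twice. It shows that top-$K$ selection can subtract a convex function of a count.

**Lemma 3.1.** *Let $0\le c\le k\le K$. Let $\varphi:\{0,\dots,k\}\to\mathbb R$ have $\varphi(0)=0$ and nonnegative, nondecreasing increments $\Delta_s=\varphi(s)-\varphi(s-1)$. Fix $H>\Delta_k+1$. Suppose the entries of $\mathbf x$ consist of:*

- *$K-k$ "summands," each at least $H$, with total $\Lambda$;*
- *$k-c$ "switches," each equal to $H$;*
- *the "ruler" $H-\Delta_1,\dots,H-\Delta_k$;*
- *other entries, each at most $1$.*

*Then $S_K(\mathbf x)=\Lambda+kH-\varphi(c)$.*

**Proof:** The summands, the switches and the first $c$ ruler entries form a set of $K$ largest entries. ∎

## 4 Sample Complexity

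Let $\kappa=\min\{K,D-K\}$. The following theorem is proved in Appendix A.

**Theorem 4.1.** *For all $m\ge2$ and $1\le K\le D$, the VC-dimension of $\mathcal T_K$ is $\Theta(N\log(2+\kappa))$.*

Agnostic learning of a family of VC-dimension $V$ takes $\Theta((V+\log(1/\delta))/\epsilon^2)$ samples [20, Thm. 6.8]. This gives the next statement.

**Corollary 4.2.** *For small $\epsilon,\delta>0$, the number of samples necessary and sufficient to come within $\epsilon$ of the error of the best $K$-LRT, with probability $1-\delta$ and under every distribution, is*
$$\Theta\left(\frac{N\log(2+\kappa)+\log(1/\delta)}{\epsilon^2}\right).$$

For an SVM that uses $K$ features, the bound in [1, Thm. 4.2] depends on $D$ only through $K\log(eD/K)$. Corollary 4.2 rules out such a bound for $K$-LRT. Moreover, capacity is not monotone in $K$. It is $\Theta(N)$ at both extremes, but $\Theta(N\log D)$ at $K=\lfloor D/2\rfloor$. The extra capacity lies in the ordering of the entries, which the selection step can reveal.

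## 5 Representation by Clusters and Kernels

### 5.1 The number of clusters

The JCC formulation [1, Sec. 4.1] assigns each positive sample to one of $L$ hyperplanes. It penalizes a hyperplane unless it accepts its own positive samples and rejects all negative ones.

Let $L^+(h)$ be the least number of halfspaces that cover the positive inputs of $h$ and contain no negative input. Define $L^-(h)$ with the classes exchanged. On the set of all inputs labeled by $h$, JCC with large enough $\ell_1$ budgets has a solution with zero slack exactly when $L\ge L^+(h)$. The proof of the next result is in Appendix B.

**Theorem 5.1.** *Let $2\le K\le D$ and $q=\lfloor D/K\rfloor$.*

*(i) Every $h\in\mathcal T_K$ satisfies $L^+(h)\le\binom D{K-2}m^{K-2}$ and $L^-(h)\le N$.*

*(ii) There are $h\in\mathcal T_K$ and $q^K$ positive inputs such that a halfspace containing no negative input contains at most $\binom K2q^2$ of them. Hence $L^+(h)\ge q^{K-2}/\binom K2$. If $q$ is prime and $q\ge K\ge3$, then $L^+(h)\ge q^{K-2}$.*

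For fixed $m$ and $K$, the worst case is therefore $\Theta(D^{K-2})$ clusters. With the 212 features of the heart study and $K=4$, some table requires $53^2=2809$ clusters, while the experiments in [1] use at most six. This is a worst-case table, not the one fitted there. It does show that a successful $K$-LRT does not imply a small number of positive clusters. It is the non-hospitalized class that is guaranteed a cover of linear size.

### 5.2 The dimension of a kernel

A kernelized SVM is linear after a fixed feature map. Let $\dim(\mathcal T_K)$ be the least $d$ for which there is a map $\Phi$ from inputs to $\mathbb R^d$ with the following property: for each $h\in\mathcal T_K$, some $\boldsymbol\theta$ satisfies $h(\mathbf x)\,\boldsymbol\theta'\Phi(\mathbf x)>0$ for all $\mathbf x$. This is the sign-rank of the family. It is at most $N$ for $K\in\{1,2,D\}$. We prove the following in Appendix C.

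**Theorem 5.2.** *There is an absolute constant $C$ such that, for $6\le K\le D/2$,*
$$\left(\frac N{K^C}\right)^{\lfloor K/6\rfloor/2}\le\dim(\mathcal T_K)\le\binom NK+1.$$
*In particular, $\dim(\mathcal T_K)=N^{\Theta(K)}$ if also $K\le N^{1/(2C)}$.*

The upper bound simply lists all interactions of order $K$. No feature map improves on this by more than a constant factor in the exponent, although a table has only $N$ entries.

## 6 Computational Complexity of Training

For $K=1$ and $K=D$, a test that fits given labels can be found in polynomial time whenever one exists. This already fails at $K=2$, unless P = NP. The proof is in Appendix D.

**Theorem 6.1.** *For every fixed $K\ge2$, it is NP-complete to decide whether some $K$-LRT fits a given labeled set of binary inputs.*

To treat learners that may output any classifier, we embed hard functions in $\mathcal T_K$. The next two results are proved in Appendix E.

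**Proposition 6.2.** *Suppose $1\le k\le d$, $k(k+3)/2\le K$ and $d(d+2)\le D-K$. There is an explicit map $\mathbf u\mapsto\mathbf x(\mathbf u)$ from $\{0,1\}^d$ to $\{0,1\}^D$, each coordinate depending on at most two bits, with the following property. For every $k$-element set $Z\subseteq\{1,\dots,d\}$ and every $\chi:\{0,\dots,k\}\to\{\pm1\}$, some $h\in\mathcal T_K$ satisfies*
$$h(\mathbf x(\mathbf u))=\chi\Big(\sum_{i\in Z}u_i\Big)\quad\text{for all }\mathbf u.$$

The *statistical query dimension* of a family is at least $s$ if it has $s$ members that are pairwise uncorrelated under some distribution. A statistical query learner then needs $s^{\Omega(1)}$ queries or tolerance $s^{-\Omega(1)}$ [21].

We use the Learning With Errors (LWE) assumption [22] in the following form. There are a modulus $q=\mathrm{poly}(n)$ and a noise law, with $|e|<q/8$ except with negligible probability, for which polynomially many pairs $(\mathbf a,\mathbf a'\mathbf s+e\bmod q)$ cannot be efficiently distinguished from uniform pairs. Here the secret $\mathbf s$ and each $\mathbf a$ are uniform in $\mathbb Z_q^n$.

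**Corollary 6.3.** *The statistical query dimension of $\mathcal T_K$ is $D^{\Omega(\sqrt K)}$ for each $K\ge2$ and large $D$. It is $2^{\Omega(\sqrt D)}$ for $K=\lfloor D/2\rfloor$. Under the LWE assumption, for any fixed $\gamma>0$, no polynomial-time algorithm PAC learns the $K$-LRTs with $K\le D^\gamma$.*

Proposition 6.2 also exposes a limit of training from marginals. Take $\mathbf u$ uniform, $k\ge3$, and $\chi$ equal to parity. Every feature is then independent of the label, so the test built from the true marginals is constant and has error $1/2$. Another $K$-LRT has error zero.

## 7 Conclusions

Each decision of a $K$-LRT involves few features, but the family is not sparse in the usual statistical or geometric sense. It can need more samples than the dense linear model, $\Theta(D^{K-2})$ clusters, and a kernel of dimension $N^{\Theta(K)}$. These are worst-case statements and do not conflict with the empirical findings of [1].

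We have not determined the leading constant in Theorem 4.1 or the constant in the exponent of Theorem 5.2. For fixed $K$, linear programming in the feature space of Theorem 5.2 learns $\mathcal T_K$ in time $N^{O(K)}$, while our statistical query lower bound has exponent $\sqrt K$. That gap remains open.

## Appendix A: Proof of Theorem 4.1

**Upper bound.** Suppose $n=\rho N$ inputs are shattered, with $\rho\ge1$. By slightly lowering $t$ and then perturbing the table, we may assume that all entries are distinct. Subtracting $t/K$ from every entry makes the threshold zero.

View a table as a vector $\mathbf w\in\mathbb R^N$. Let $\mathbf v_i(\mathbf w)$ be the indicator vector of the $K$ items selected for input $i$, and let $\mathbf v(\mathbf w)=\sum_i\mathbf v_i(\mathbf w)$. As for the vertices of any Minkowski sum, this sum determines its terms. Indeed, if $\mathbf v(\mathbf w)=\mathbf v(\tilde{\mathbf w})$, then
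$$\sum_i\mathbf w'\big(\mathbf v_i(\mathbf w)-\mathbf v_i(\tilde{\mathbf w})\big)=0.$$
Each term is nonnegative and vanishes only if the two selections agree.

The vector $\mathbf v(\mathbf w)$ has nonnegative integer coordinates summing to $nK$. It is also determined by the counts of discarded items, which sum to $n(D-K)$. The number of joint selections is therefore at most
$$\binom{n\kappa+N}{N}\le\big(e(\rho\kappa+1)\big)^N.$$
For a fixed joint selection, the labels are signs of $n$ linear forms in $\mathbf w$. By Sauer's lemma there are at most $(e\rho)^N$ such labelings. Hence $2^\rho\le e^2(\kappa+1)\rho^2$, which gives $\rho=O(\log(2+\kappa))$.

**Lower bound.** We call $K\le D/2$ Case I and $K>D/2$ Case II.

*A linear bound.* Fix a set $J$ of $\lceil D/2\rceil$ features. Consider the inputs with exactly one nonzero feature, lying in $J$. There are at least $N/4$ of them.

Give level 0 in $J$ the entry $-3$ in Case I and $+3$ in Case II. Outside $J$, give level 0 entries $\pm3$ so that each of these inputs has exactly $K-1$ entries equal to $3$. This requires $K-1$ positive entries outside $J$ in Case I, and $K-\lceil D/2\rceil$ in Case II. Both numbers lie between $0$ and $\lfloor D/2\rfloor$. The other levels outside $J$ get the opposite sign.

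The nonzero levels in $J$ may receive arbitrary entries from $\{1,2\}$ in Case I, or from $\{-2,-1\}$ in Case II. The score of an input is $3(K-1)$ plus its own freely chosen entry, so these inputs are shattered. This settles $\kappa<8$.

*The logarithmic factor.* Let $\kappa\ge8$. Choose $k=2^p$ with $\kappa/8<k\le\kappa/4$, and let $B=\lfloor D/(8k)\rfloor$. Then $p\ge1$, $B\ge1$ and $D/16\le kB\le D/8$. Divide the features into:

- $B$ blocks, each with $2k$ features indexed by $(\mathbf z,b)\in\{0,1\}^p\times\{0,1\}$;
- $k$ offset features;
- $F=D-2kB-k$ filler features.

Put $K_0=K$ in Case I and $K_0=K-(2kB-k)$ in Case II. Then $k+1\le K_0\le F$. In Case I this holds because $K\ge4k$ and $F\ge5D/8$. In Case II it holds because $K>2kB$ and $F-K_0=\kappa-2k$.

We define an input for each block $\beta$, level $a\in\{1,\dots,m-1\}$, rank $r\in\{1,\dots,k\}$ and bit position $i\in\{1,\dots,p\}$. It sets the $k$ features $(\mathbf z,z_i)$ of block $\beta$ to level $a$. It sets offset $r$ and the first $K_0-1-r$ fillers to level 1. All other features are 0. This gives $n=B(m-1)kp$ distinct inputs.

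For each pair $(\beta,a)$, choose any bijection $\pi=\pi_{\beta,a}:\{1,\dots,k\}\to\{0,1\}^p$. Give level $a$ of feature $(\pi(s),b)$ in block $\beta$ the entry
$$\tau-s+b\,2^{s-k-1},$$
where $\tau=k+1$ in Case I and $\tau=0$ in Case II. These entries are positive in Case I and negative in Case II. They decrease with $s$ and lie in $(-M,M)$, where $M=k+2$.

Level 0 of a block feature gets $-M$ in Case I and $+M$ in Case II. Level 0 of an offset or filler gets $-M$. The nonzero levels of a filler get $M$, and those of offset $r$ get
$$t-(K-1-r)M-\sum_{s\le r}(\tau-s)-2^{r-k-1}.$$
We take $t$ large enough that all these last values exceed $M$. Every row now has both signs.

In both cases, the input $(\beta,a,r,i)$ has one entry above $M$ and exactly $K-1-r$ entries equal to $M$. The remaining $r$ selected entries are its block entries of ranks $1,\dots,r$. Thus
$$S_K-t=\sum_{s\le r}\pi(s)_i\,2^{s-k-1}-2^{r-k-1}.$$
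This is nonnegative exactly when $\pi(r)_i=1$.

The labels therefore determine all the bijections. Since $k!\ge k^{k/2}$, we obtain $(k!)^{B(m-1)}\ge2^{n/2}$ labelings. By Sauer's lemma, a family of VC-dimension at most $n/10$ has at most $\sum_{j\le n/10}\binom nj\le2^{0.47n}$ labelings. Hence the VC-dimension exceeds
$$\frac n{10}\ge\frac{D(m-1)p}{160}=\Omega(N\log(2+\kappa)).\qquad∎$$

## Appendix B: Proof of Theorem 5.1

**Part (i).** We use the identity [12]
$$S_K(\mathbf x)=\min_\tau\Big\{K\tau+\sum_j\big(w_j(x_j)-\tau\big)_+\Big\}.$$
The expression in braces is at least the sum of any $K$ entries of $\mathbf x$, and it equals $S_K(\mathbf x)$ when $\tau$ is the $K$th largest entry. So $\tau$ may be restricted to the $N$ entries of the table. For fixed $\tau$ the expression is affine in the item indicators. The negative class is therefore a union of at most $N$ halfspaces.

For the positive class, lower $t$ slightly so that no $K$ entries sum to $t$. Fix a set $A$ of $K-2$ items on distinct features, with total entry $w(A)$. For each remaining feature $j$, put
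$$v_j=w_j(x_j)-\tfrac12\big(t-w(A)\big),$$
and let $v_{(1)}\ge v_{(2)}$ be the two largest values. Let $R_A$ be the set of inputs that contain $A$ and have $v_{(1)}+v_{(2)}>0$. The positive class is the union of these $\binom D{K-2}m^{K-2}$ sets. It remains to show that each is cut out by a halfspace.

Let $\sigma(z)=1/(1+e^{-z})$. We claim that, for all large $\lambda$,
$$v_{(1)}+v_{(2)}>0\iff\sum_j\sigma(\lambda v_j)>1.$$
If $v_{(1)}+v_{(2)}>0$, the two largest terms already sum to more than 1. Otherwise $v_{(2)}<\min\{0,-v_{(1)}\}$, so for large $\lambda$,
$$D\,\sigma(\lambda v_{(2)})<\sigma(-\lambda v_{(1)})=1-\sigma(\lambda v_{(1)}),$$
and the sum is less than 1. One value of $\lambda$ works for all of the finitely many inputs. The sum is linear in the item indicators, and subtracting $D$ for each missing item of $A$ gives a halfspace that cuts out $R_A$.

**Part (ii).** Take $K$ disjoint groups of $q$ features. Give the nonzero levels in group $i$ the entry $2^{K-i}$, all other nonzero levels the entry 1, and every level 0 the entry $-2^{K+1}$. Let $t=2^K-1$.

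Identify a binary input with its set of nonzero features. The $q^K$ *transversals*, which contain exactly one feature of each group, have score $t$ and are positive.

Suppose that transversals $P=\{p_1,\dots,p_K\}$ and $R=\{r_1,\dots,r_K\}$ differ in three groups $i<j<l$. Define
$$U=(P\setminus\{p_j,p_l\})\cup\{r_i\},\qquad V=(R\setminus\{r_i\})\cup\{p_j,p_l\}.$$
The input $U$ has only $K-1$ positive entries, so its score is at most $t+2^{K-1}-2^{K+1}<t$. The positive entries of $V$ sum to $t-2^{K-i}+2^{K-j}+2^{K-l}<t$. Both inputs are negative.

The item indicator vectors of $U$ and $V$ have the same sum as those of $P$ and $R$. Thus a halfspace containing $P$ and $R$ also contains $U$ or $V$. In a halfspace with no negative input, any two transversals therefore differ in at most two groups. Fixing one of them shows that there are at most $\binom K2q^2$.

If $q$ is prime and $q\ge K\ge3$, identify each group with $\mathbb F_q$. Evaluate the polynomials of degree at most $K-3$ at $K$ distinct points. This gives $q^{K-2}$ transversals that differ pairwise in at least three groups, and each needs its own halfspace. ∎

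## Appendix C: Proof of Theorem 5.2

An input is positive exactly when it contains a set of $K$ items with total entry at least $t$. The indicators of all $K$-item sets, together with a constant, therefore give the upper bound.

The lower bound uses the following result.

**Theorem C.1 ([13]).** *Let $\Psi$ be a real $n_1\times n_2$ matrix with no zero entry. Every real matrix with the same sign pattern has rank at least $\sqrt{n_1n_2}\,\min_{i,j}|\Psi_{ij}|/\|\Psi\|$.*

Let $k=\lfloor K/6\rfloor$ and $M=5k^2$. Consider $6k$ variables
$$\omega=(\mathbf a,\mathbf r,\mathbf b)\in\mathcal W=\{0,\dots,M-1\}^k\times\{0,1\}^{3k}\times\{0,1\}^{2k}.$$
Note that $|\mathcal W|=K^{O(k)}$. Define
$$\ell(\omega)=\sum_ia_i-M|\mathbf r|+Mk,\qquad\varphi(c)=kc^2+k\cdot\mathbf 1[c\text{ odd}].$$
Let $f(\omega)=+1$ if $\ell(\omega)\ge\varphi(|\mathbf b|)$, and $f(\omega)=-1$ otherwise. The increments of $\varphi$ are $2k,2k,6k,6k,10k,10k,\dots$, as Lemma 3.1 requires. Let $\mathcal P$ be the span of the functions on $\mathcal W$ that depend on fewer than $k$ variables.

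**Lemma C.2.** *If $P\in\mathcal P$ and $fP\ge-1$ on $\mathcal W$, then $|P|\le K^{O(k)}$ on $\mathcal W$.*

**Proof:** *Step 1: averaging.* For integers $|s|\le Mk$ and $0\le c\le2k$, draw $\omega$ as follows.

- Choose $\mathbf a$ uniformly subject to $\sum_ia_i\equiv s\pmod M$.
- Choose $\mathbf r$ uniformly of weight $(\sum_ia_i+Mk-s)/M$, which is an integer in $[0,3k]$.
- Independently, choose $\mathbf b$ uniformly of weight $c$.

This distribution is supported on the fiber $\{\ell=s,\ |\mathbf b|=c\}$, and it gives each point of the fiber mass at least $1/|\mathcal W|$. Let $Q(s,c)$ be the expectation of $P$.

We claim that $Q$ agrees with a polynomial of total degree less than $k$. It suffices to consider
$$P=g(\mathbf a_I)\prod_{j\in J}r_j\prod_{l\in L}b_l,\qquad |I|+|J|+|L|<k.$$
The last product has an expectation that is a polynomial of degree $|L|$ in $c$. Given $\mathbf a$, the middle product has an expectation that is a polynomial of degree $|J|$ in $\sum_ia_i-s$. Expand it and multiply by $g(\mathbf a_I)$. Each resulting term is $s^\nu$, with $\nu\le|J|$, times a function of at most $|I|+|J|<k$ coordinates of $\mathbf a$. These coordinates are independent and uniform whatever the value of $s$. The claim follows.

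*Step 2: restriction to parabolas.* For $0\le j<k$, put $R_j(c)=Q(kc^2+j,c)$. This is defined for $0\le c\le2k$, because $0\le kc^2+j\le Mk$. On the corresponding fiber $f=(-1)^c$, so $(-1)^cR_j(c)\ge-1$. Since $R_j$ has degree less than $2k$, its difference of order $2k$ vanishes. Hence
$$\sum_{c=0}^{2k}\binom{2k}c\big((-1)^cR_j(c)+1\big)=4^k.$$
All terms are nonnegative, so $|R_j(c)|\le4^k$.

*Step 3: extension to a slab.* For fixed $c$, the polynomial $Q(\cdot,c)$ has degree less than $k$ and is bounded by $4^k$ at $k$ consecutive integers in $[-Mk,Mk]$. Lagrange interpolation gives
$$|Q(s,c)|\le\Gamma:=k\,4^k(2Mk)^k\qquad\text{for }|s|\le Mk.$$
On each fiber $f$ is constant, so the nonnegative function $fP+1$ has mean at most $\Gamma+1$. Consequently $|P|\le|\mathcal W|(\Gamma+1)$ wherever $|\ell|\le Mk$.

*Step 4: extension to all points.* Fix $\omega^0$ with $\ell(\omega^0)=0$, and let $\omega$ be arbitrary. For $\mathbf e\in\{0,1\}^{6k}$, let $\omega^{\mathbf e}$ agree with $\omega$ where $e_i=1$ and with $\omega^0$ elsewhere. Then $P(\omega^{\mathbf e})$ is a multilinear polynomial in $\mathbf e$ of degree less than $k$.

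By Möbius inversion, each of its coefficients is a signed sum of at most $2^k$ values at points with $|\mathbf e|<k$. Changing one variable changes $\ell$ by at most $M$, so Step 3 applies to these points. Thus $|P(\omega)|\le2^{7k}|\mathcal W|(\Gamma+1)=K^{O(k)}$. ∎

**A dual witness.** Consider the linear program that maximizes $\sum_\omega f(\omega)P(\omega)$ over $P\in\mathcal P$, subject to $fP\ge-1$. It is feasible, and by Lemma C.2 its value is at most $K^{O(k)}$. Duality gives $\lambda:\mathcal W\to[0,\infty)$ such that
$$\sum_\omega\lambda(\omega)\le K^{O(k)},\qquad\sum_\omega\big(1+\lambda(\omega)\big)f(\omega)P(\omega)=0\quad\text{for all }P\in\mathcal P.$$
The function $\psi=(1+\lambda)f$ has the sign of $f$ and satisfies $1\le|\psi|\le K^{O(k)}$. Under the uniform distribution, its conditional mean given any fewer than $k$ variables is zero.

**Realization by $K$-LRTs.** Give each of the $6k$ variables its own group of $\lfloor D/(2K)\rfloor$ features. A group has
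$$q=(m-1)\lfloor D/(2K)\rfloor\ge\frac N{8K}$$
items at nonzero levels. Add $2k$ ruler features and $K-6k$ padding features, always at level 1. This uses at most $D/2+K\le D$ features.

Let $\mathcal X$ be the set of $q^{6k}$ inputs with exactly one nonzero item in each group and all unused features at level 0. Let $\mathcal Z$ be the set of all assignments $\zeta$ that give each nonzero item of each group a value of that group's variable. An input $\mathbf x\in\mathcal X$ picks out a point $\zeta(\mathbf x)\in\mathcal W$.

Given $\zeta$ and a large $H$, give an item with value $v$ the following entry:

- $H+v$ in the group of a variable $a_i$;
- $H+M-Mv$ in the group of a variable $r_i$;
- $H$ if $v=0$, and $1$ if $v=1$, in the group of a variable $b_i$.

Padding items get $H$, and ruler items get the ruler of $\varphi$. Every level 0 gets $-1$ and all remaining entries are 1. Lemma 3.1, with $2k$ in place of $k$, shows that $S_K(\mathbf x)$ equals a constant plus $\ell-\varphi(|\mathbf b|)$ evaluated at $\zeta(\mathbf x)$. So some $K$-LRT computes $\mathbf x\mapsto f(\zeta(\mathbf x))$ on $\mathcal X$.

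**The spectral bound.** Define $\Psi_{\mathbf x,\zeta}=\psi(\zeta(\mathbf x))$. By the preceding step, some matrix of rank at most $\dim(\mathcal T_K)$ has the sign pattern of $\Psi$.

Let $\zeta$ be uniform, and suppose that $\mathbf x$ and $\tilde{\mathbf x}$ agree in fewer than $k$ groups. Given the shared values, $\psi(\zeta(\mathbf x))$ and $\psi(\zeta(\tilde{\mathbf x}))$ are independent with mean zero. Therefore $(\Psi\Psi')_{\mathbf x,\tilde{\mathbf x}}=0$.

For each $\mathbf x$, at most a fraction $2^{6k}q^{-k}$ of the inputs $\tilde{\mathbf x}$ agree with it in $k$ or more groups. Bounding the norm of $\Psi\Psi'$ by its largest absolute row sum gives
$$\|\Psi\|^2\le|\mathcal X||\mathcal Z|\,2^{6k}q^{-k}\max\psi^2.$$
Theorem C.1 now yields $\dim(\mathcal T_K)\ge q^{k/2}K^{-O(k)}\ge(N/K^C)^{k/2}$. ∎

## Appendix D: Proof of Theorem 6.1

The problem is in NP. Once the order and signs of the entries are guessed, the remaining conditions are linear inequalities.

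For hardness we reduce from 3-SAT. Create a group of $K$ features for each literal, and $K-2$ padding groups of $K$ features each. We specify samples by their nonzero features.

- For each clause, the union of the groups of its literals is positive.
- Each padding group is positive.
- For each variable, every set with one feature from each of its two literal groups and one from each padding group is negative.

The instance consists of $K+1$ copies of this construction on disjoint sets of features. Its size is polynomial for fixed $K$.

Suppose the formula is satisfiable. Give level 1 the entry 2 in padding groups and in groups of true literals, and the entry 1 elsewhere. Give level 0 the entry $-1$, and let $t=2K$. Positive samples have at least $K$ entries equal to 2, while negative samples have fewer. So the test fits.

Conversely, suppose some table fits. Choose $K$ features with the largest level-0 entries $z_1,\dots,z_K$, and a copy that contains none of them. For a sample in this copy with multiset of level-1 entries $V$, the score is $g(V)$, the sum of the $K$ largest members of $V$ together with $z_1,\dots,z_K$.

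Call a feature of this copy *good* if its level-1 entry $v$ satisfies $g(v,\dots,v)\ge t$, with $v$ repeated $K$ times. By monotonicity, the nonzero feature with the largest entry in a positive sample is good. Likewise, any sample made of $K$ good features has score at least $t$.

Every padding group thus contains a good feature. The negative samples then prevent two opposite literals from both having good features. Every clause has a literal with a good feature, and setting all such literals to true satisfies the formula. ∎

## Appendix E: Proofs of Proposition 6.2 and Corollary 6.3

**Proof of Proposition 6.2:** Use the features $u_iu_j$ and $1-u_iu_j$ for all $i\le j$, and a separate switch feature $1-u_i$ for each $i$. Add $k$ ruler features and $K-k(k+3)/2$ padding features, all equal to 1. This uses at most $d(d+2)+K\le D$ features. Set the rest to 0.

Define
$$\varphi(c)=\frac{c(c+1)}2-\frac{\chi(c)-\chi(0)}4.$$
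Its increments satisfy $\Delta_s\in[s-\frac12,s+\frac12]$, so they are positive and nondecreasing.

For $i\le j$ both in $Z$, give level 1 of $u_iu_j$ the entry $H+1$, and level 1 of $1-u_iu_j$ the entry $H$. Give $H$ also to level 1 of the padding features and of the switches with $i\in Z$. Use the ruler of $\varphi$. Every level 0 gets $-1$ and all remaining entries are 1.

Let $c=\sum_{i\in Z}u_i$. The input has $K-k$ summands with total $(K-k)H+c(c+1)/2$, and it has $k-c$ switches. Lemma 3.1 gives
$$S_K(\mathbf x(\mathbf u))=KH+\frac{\chi(c)-\chi(0)}4.$$
Take $t=KH-\chi(0)/4$. ∎

**Proof of Corollary 6.3:** With $\chi(c)=(-1)^c$ and $\mathbf u$ uniform, the $\binom dk$ choices of $Z$ give pairwise uncorrelated classifiers. For given $K$ and large $D$, take $k=\Theta(\sqrt K)$ and $d=\Theta(\sqrt D)$. For $K=\lfloor D/2\rfloor$, take $d=\lfloor\sqrt{D/2}\rfloor-1$ and $k=\lfloor d/2\rfloor$. This proves the two dimension bounds.

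For the last claim we follow the decryption argument of [16]. Given a pair $(\mathbf a,b)$, draw a uniform label $y\in\{0,1\}$ and put $\tilde b=b+y\lfloor q/2\rfloor\bmod q$. Write residues in unary, as strings of $q$ bits. Let $\mathbf u$ consist of $q$ copies of each $a_i$, one copy of $\tilde b$, and $k=nq^2+q$ zeros. Thus $d=2k$.

Let $Z$ contain the positions of $\tilde b$, those of $(-s_i\bmod q)$ copies of each $a_i$, and enough zeros to have size $k$. For an LWE pair,
$$\sum_{i\in Z}u_i\equiv e+y\lfloor q/2\rfloor\pmod q.$$
This sum determines $y$ whenever $|e|<q/8$. By Proposition 6.2, except with negligible probability, all the examples are labeled by one $K$-LRT with $K=k(k+3)/2$ and $D=\mathrm{poly}(n)$. Unused features can be added to ensure $K\le D^\gamma$.

A polynomial-time learner run with $\epsilon=\delta=1/10$ would predict a fresh label with probability at least $0.81-o(1)$. For uniform pairs, $y$ is independent of $\mathbf u$, and any prediction is correct with probability $1/2$. This distinguishes the two cases and contradicts the LWE assumption. ∎
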